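\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}

\title{Global Delay Margins with Closed--loop Reference Models: Collapse for Unstable Plants and Recovery by Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the feedback gain $\ell$ of a closed--loop reference model affects the global input--delay margin of projection--based adaptive state feedback, for single--input plants with matched uncertainty. The classical controller ($\ell=0$) has a positive margin. For every plant with an eigenvalue in the open right half plane, the margin is of exact order $1/\ell$ as $\ell\to\infty$, whatever the adaptation gain. The asymptotic constant is found for scalar plants. It is also found for plants of any order in the limit of a large projection set, provided the root locus of the ideal loop enters the right half plane at its gain--reduction margin. Clipping the feedback in the reference model gives a margin bounded below independently of both gains, and changes no nominal trajectory that starts with zero model following error.
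\end{abstract}

\section{Introduction}

Fast adaptation produces an oscillatory control input, and such an input is a liability when the actuator has a delay or unmodeled dynamics \cite{rohrs,ioa}. One remedy is to feed the model following error back into the reference model through a gain $\ell$. The classical {\em Open--loop Reference Model} (ORM) then becomes a {\em Closed--loop Reference Model} (CRM) \cite{lav,gal,gal2,ste,gqal}.

Gibson, Annaswamy and Lavretsky \cite{gal} bound the squared $\mathcal L_2$ norm of the model following error by a multiple of $1/\ell$, at a fixed effective learning rate. They take the rate of the control input as their measure of performance because of its bearing on robustness. They also identify a {\em water--bed effect}, in which a poorly tuned CRM improves one transient at the expense of another. The actuator in their analysis is ideal, so it does not settle whether the smoother controller tolerates more lag. On the basis of the improved control signal, it is concluded in \cite{ste} that raising the feedback gain does improve robustness to delay.

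Delay margins of adaptive systems are often estimated from a local linear approximation, as in \cite{ngu}. Global robustness results that use normalization can be found in \cite{ioa,naik}. For unnormalized laws with projection, global boundedness was proved for scalar plants with delay in \cite{mat}, for scalar plants with unmodeled dynamics in \cite{hus13}, and for higher order plants over a computable range of delays in \cite{hus17}. These last three works are the closest to ours. They give sufficient conditions, and they concern the ORM.

We show that for the controller of \cite{gal} and an exponentially unstable plant, a large feedback gain destroys global robustness. The contributions are as follows.
\begin{enumerate}[(i)]
\item The global delay margin of every such plant is of exact order $1/\ell$ for large $\ell$ (Theorems \ref{thm:low} and \ref{thm:div}). Any sufficiently small delay produces divergence at nearly the open--loop rate once $\ell$ is large. This happens from almost every initial direction, with the reference model started at the plant state, provided the adaptation gain or the initial state is large.
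\item The constant in this law is an explicit function of the gain--reduction margin of the ideal linear loop (Theorem \ref{thm:sharp}). For scalar plants we obtain it for every projection radius. For higher order plants we obtain it as the radius tends to infinity, under a root locus crossing condition.
\item If the feedback in the reference model is clipped at a computable level, the margin is bounded below independently of $\ell$ and of the adaptation gain, and every nominal trajectory with zero initial error is unchanged (Theorem \ref{thm:clip}). The tracking bound under delay still depends on the gains.
\end{enumerate}

The proofs of (i) and (ii) rest on the fact that a projected adaptive law acts on large signals as a relay. This idea underlies binary adaptive control \cite{hsu}, where it is used as a formal limit \cite{rod}. The periodic modes of a delayed relay and the monotonicity of its frequency are known \cite{ffs}, infinitely fast oscillations are analyzed in \cite{ns}, and the equivalent gain of an oscillating relay is a standard tool \cite{boi}. To obtain a statement about all trajectories of the adaptive system, we classify the invariant measures of the set--valued delayed relay and deduce an averaging theorem in which the mode can change in only one direction.

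Section II describes the adaptive system. Section III contains the results on the delay margin. Section IV develops the relay limit. Section V treats the clipped CRM and compares the three designs. Section VI concludes. The longer proofs are in the appendices.

\section{The CRM--Adaptive System with Input Delay}

The plant is
\begin{equation}\label{plant}
\dot x(t)=A_px(t)+bu(t-\tau)+d(t),
\end{equation}
where $x\in\R^n$ is measured, $A_p$ is unknown, $b\neq0$ is known, $\tau\ge0$ is an unknown constant and $d$ is a bounded measurable disturbance. We set $u(t)=0$ for $t<0$. Any other bounded initial content of the delay line can be included in $d$. For a bounded measurable command $r$, the controller of \cite{gal} is
\begin{align}
\dot x_m&=A_mx_m+br+\ell e, \qquad e=x-x_m,\label{crm}\\
u&=\theta^Tx+r,\qquad \dot\theta=\gamma\Proj(\theta,-xe^TPb),\label{law}
\end{align}
where $\ell\ge0$, $\gamma>0$, and
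\begin{equation}\label{lyap}
(A_m-\ell I_n)^TP+P(A_m-\ell I_n)=-I_n.
\end{equation}
The projection has an inner radius $\vartheta>0$ and an outer radius $K>\vartheta$, and is defined in \eqref{proj} below. The ORM is the case $\ell=0$. The following is assumed throughout.

\begin{assm}\label{asm}
$A_m$ is Hurwitz, $A_m=A_p+b\theta^{*T}$ for some $\theta^*$ with $\norm{\theta^*}\le\vartheta$, and $\norm{\theta(0)}\le K$.
\end{assm}

We write $\tilde\theta=\theta-\theta^*$. The true tracking error is $e^o=x-x_m^o$, where $\dot x_m^o=A_mx_m^o+br$ and $x_m^o(0)=x_m(0)$. The model following error satisfies
\begin{equation}\label{err}
\dot e=(A_m-\ell I_n)e+b\big(u(t-\tau)-\theta^{*T}x-r\big)+d .
\end{equation}
The case $\tau=0$, $d=0$ is called {\em nominal}.

\subsection{Preliminaries}
We use $\norm\cdot$ for the Euclidean norm and the matrix norm it induces, and $\norm\cdot_\infty$ for the supremum over time. The spectral abscissa $\alpha(A)$ is the largest real part of an eigenvalue of $A$. Let
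\[
\sigma=-\alpha(A_m),\qquad \nu=\lambda_{\max}\big((A_m+A_m^T)/2\big),\qquad \rho=\frac{\gamma}{\sigma+\ell}.
\]
The ratio $\rho$ is the effective learning rate of \cite{gal}. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\gamma$, $\ell$ or $\tau$.

\begin{lem}\label{lem:P}
We have $cI_n\le(\sigma+\ell)P\le CI_n$, with constants depending only on $A_m$. If $\ell>\nu$, then $2(\ell-\nu)P\le I_n$.
\end{lem}
\begin{proof}
Use $y^TPy=\int_0^\infty e^{-2\ell t}\norm{e^{A_mt}y}^2dt$ together with
$e^{-\norm{A_m}t}\norm y\le\norm{e^{A_mt}y}\le\min\{Ce^{-\sigma t/2},e^{\nu t}\}\norm y$.
\end{proof}

\subsection{Projection Algorithm}
Let $f(\theta)=(\norm\theta^2-\vartheta^2)/(K^2-\vartheta^2)$, normalized so that $f=1$ when $\norm\theta=K$, and let
\begin{equation}\label{proj}
\Proj(\theta,y)=\begin{cases}
y-f(\theta)\dfrac{\theta\theta^T}{\norm\theta^2}\,y&\text{if }f(\theta)>0\text{ and }\theta^Ty>0,\\[1ex]
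y&\text{otherwise.}\end{cases}
\end{equation}
This map is locally Lipschitz and keeps $\norm{\theta(t)}\le K$. The equations for $x$ and $x_m$ therefore have linear growth, and solutions are unique and exist for all $t\ge0$.

\begin{lem}\label{lem:proj}
Let $\norm\theta\le K$, $y\ne0$ and $\eta=y/\norm y$. Then
\[
\text{(i)}\quad\tilde\theta^T\Proj(\theta,y)\le\tilde\theta^Ty,\qquad\qquad
\text{(ii)}\quad\eta^T\Proj(\theta,y)\ge\frac{\norm y}2\Big(1-\frac{\eta^T\theta}K\Big).
\]
\end{lem}
\begin{proof}
Both are clear in the second case of \eqref{proj}. In the first case $\norm\theta>\norm{\theta^*}$, so $\tilde\theta^T\theta\ge0$, which gives (i). Also $f(\theta)\le\norm\theta^2/K^2$, so $\eta^T\Proj(\theta,y)\ge\norm y\,(1-(\eta^T\theta/K)^2)$. Since $0<\eta^T\theta/K\le1$, this gives (ii).
\end{proof}

\subsection{Global Delay Margin}
\begin{defn}
The {\em global delay margin} $\tau^*$ is the supremum of those $\bar\tau\ge0$ such that $x$ is bounded for every $\tau\in[0,\bar\tau)$, every initial condition, and all bounded $r$ and $d$.
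\end{defn}

If $x$ is bounded, so are $x_m$ and $u$. For every $N>0$, the substitution
\begin{equation}\label{scale}
(x,x_m,r,d,\theta,\gamma)\mapsto(x/N,\;x_m/N,\;r/N,\;d/N,\;\theta,\;N^2\gamma)
\end{equation}
maps solutions to solutions. Large signals and fast adaptation are thus interchangeable, and the margin does not depend on $\gamma$. We denote it by $\tau^*(\ell)$.

\section{Robustness of CRM--Adaptive Systems to Delay}

We bound $\tau^*(\ell)$ from below and from above, and then identify the asymptotic constant.

\subsection{Lower Bound on $\tau^*$}
The lower bound is not confined to delays.

\begin{defn}\label{def:lag}
An {\em actuator} replaces $u(t-\tau)$ in \eqref{plant} by the convolution $u_a$ of $u$ with a finite signed measure on $[0,\infty)$. If its step response is $1-m(t)$, its {\em lag} is
\[
\hat\tau=\int_0^\infty e^{\sigma t}\big(|m(t)|+m(t)^2\big)\,dt .
\]
\end{defn}
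A delay $\tau\le1/\sigma$ has $\hat\tau\le4\tau$. If $G$ is a stable proper rational function with $G(0)=1$, then $G(\epsilon s)$ has lag $O(\epsilon)$ as $\epsilon\to0$.

\begin{thm}\label{thm:low}
There are $c,C,\beta>0$, depending only on $A_m$, $b$ and $K$, such that for all $\gamma>0$, $\ell\ge0$ and every actuator with $(\sigma+\ell)\hat\tau\le c$, the controller \eqref{crm}--\eqref{lyap} gives
\[
\norm{e^o(t)}\le C\sqrt{\sigma+\ell}\,\Big[e^{-\beta t}\big(\norm{e(0)}+\sqrt{\hat\tau}\norm{x_m(0)}\big)+\frac1{\sqrt\rho}+\sqrt{\hat\tau}\norm r_\infty\Big]+C\norm d_\infty .
\]
In particular, after decreasing $c$, we have $\tau^*(\ell)\ge c/(\sigma+\ell)$.
\end{thm}
\begin{proof}See Appendix \ref{app:low}.\end{proof}

For $\ell=0$ this is a result of the type proved in \cite{hus17}, here obtained from a single energy estimate. The factor $\sigma+\ell$ in the condition on the lag cannot be removed, as we show next.

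\subsection{Upper Bound on $\tau^*$}
\begin{thm}\label{thm:div}
Let $0<\alpha_0<\alpha(A_p)$. For every unit vector $\xi$ outside the union of two proper subspaces of $\R^n$, there are $H,\tau_0,R,c>0$ with the following property. Consider \eqref{plant}--\eqref{lyap} with $r=0$, $d=0$ and $x(0)=x_m(0)=x_0$, where $x_0$ is a positive multiple of $\xi$. If
\begin{equation}\label{regime}
H/\ell\le\tau\le\tau_0\qquad\text{and}\qquad\rho\norm{x_0}^2\ge R\ell^2,
\end{equation}
then, for every admissible $\theta(0)$,
\[
\norm{x(t)}\ge ce^{\alpha_0t}\norm{x_0}\qquad\text{for all }t\ge0 .
\]
In particular, $\tau^*(\ell)\le H/\ell$ for all $\ell\ge H/\tau_0$.
\end{thm}
\begin{proof}See Appendix \ref{app:div}.\end{proof}

\begin{rem}
The initialization $e(0)=0$ is the one used to avoid peaking, and there is no command or disturbance. The growth rate can be taken as close as desired to that of the plant with the controller disconnected. For a given $x_0$, the second condition in \eqref{regime} holds once adaptation is fast enough. For given gains, it holds once $x_0$ is large enough.
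\end{rem}

\subsection{The Sharp Constant}
For $p>0$ and $|\mu|<1$ define
\begin{equation}\label{kappa}
T_\pm(p,\mu)=\log\Big(1+\frac{2(e^p-1)}{1\pm\mu}\Big),\qquad
\kappa(p,\mu)=\frac{T_--T_+}{\mu\,(T_-+T_+)}\quad(\mu\ne0).
\end{equation}

\begin{lem}\label{lem:kappa}
The function $\kappa$ extends continuously to $[0,\infty]\times(-1,1)$. It is even in $\mu$ and decreases strictly in $p$ from $1$ to $0$. Moreover
\begin{equation}\label{kappa0}
\kappa(p,0)=\frac{2(e^p-1)}{(2e^p-1)\log(2e^p-1)} .
\end{equation}
\end{lem}
\begin{proof}
Let $\psi(y)=y/((1+y)\log(1+y))$. This equals $(1-e^{-t})/t$ at $t=\log(1+y)$, so it decreases strictly from $1$ to $0$ on $[0,\infty]$. Differentiating $\log T_\pm$ in $\mu$ gives $\frac12\log(T_-/T_+)=\mu\Phi$, where
\[
\Phi=\frac12\int_{-1}^1\psi\Big(\frac{2(e^p-1)}{1+\mu t}\Big)\frac{dt}{1+\mu t}.
\]
Hence $\kappa=\tanh(\mu\Phi)/\mu$, with the value $\Phi$ at $\mu=0$. At $p=0$ we have $\tanh(\mu\Phi)=\mu$. All the claims follow.
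\end{proof}

The ideal closed loop with its gain multiplied by $g$ has the matrix
\[
A(g)=A_p+g\,b\theta^{*T}.
\]
Its {\em gain--reduction margin} $g_*$ is the smallest number in $[0,1)$ such that $A(g)$ is Hurwitz for all $g\in(g_*,1]$.

\begin{thm}\label{thm:sharp}
Fix $A_p$, $A_m$, $b$ and $\vartheta$.
\begin{enumerate}[(i)]
\item Let $n=1$ and $A_p>0$, so that $g_*=A_p/(A_p+\sigma)$. For every $K>\vartheta$, the limit $\lim_{\ell\to\infty}\ell\tau^*(\ell)$ exists and is the unique root $h$ of $\kappa(h,|\theta^*|/K)=g_*$.
\item Let $n$ be arbitrary. Suppose that $g_*>0$ and that $\alpha(A(g))>0$ for some $g$ in every left neighborhood of $g_*$. Let $h_*$ be the unique root of
\[
\frac{2(e^{h}-1)}{(2e^{h}-1)\log(2e^{h}-1)}=g_* .
\]
Then
\[
\lim_{K\to\infty}\ \limsup_{\ell\to\infty}\ \big|\ell\,\tau^*(\ell)-h_*\big|=0 .
\]
\item If $g_*=0$, then $\lim_{K\to\infty}\liminf_{\ell\to\infty}\ell\,\tau^*(\ell)=\infty$.
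\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

\begin{rem}
The crossing condition in (ii) excludes a root locus that touches the imaginary axis at $g_*$ without entering the right half plane. Part (ii) does not require $A_p$ to be unstable, so it also covers conditionally stable designs for stable plants.
\end{rem}

\subsection{Water--Bed Effect}
At fixed $\rho$, the CRM reduces the bound of \cite{gal} on the squared $\mathcal L_2$ norm of $e$ by a factor of order $\ell$. For an exponentially unstable plant, Theorems \ref{thm:low} and \ref{thm:div} show that it reduces the global delay margin by a factor of the same order. No choice of $\gamma$ affects this loss.

A linearization does not reveal it. Take $n=1$, $b=1$ and a constant command with equilibrium $x=x_m=\bar x$, $\theta=\theta^*$. The linearized loop transfer function at the plant input is
\[
\frac1{s-A_p}\Big(A_p+\sigma+\frac{\rho\bar x^2(s+\sigma)}{2s(s+\sigma+\ell)}\Big).
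\]
Raising $\ell$ attenuates the term due to adaptation, which appears beneficial. The instability of Theorem \ref{thm:div} occurs far from this regime, with $\theta$ moving back and forth across the whole projection set.

\section{The Large--Signal Limit}\label{sec:relay}

\subsection{Relay Variables}
For $\ell>0$ and $x\neq0$ let
\[
z=\frac{\ell\,b^TPe}{K\norm x\,b^TPb},\qquad v=\frac{\theta^Tx}{K\norm x},\qquad \mu(x)=\frac{\theta^{*T}x}{K\norm x}.
\]
Then $|v|\le1$ and $|\mu|\le\vartheta/K<1$. For negative times put $v=0$ and $x=x(0)$. From now on $s=\ell t$ is the fast time, a prime denotes $d/ds$, and $h=\ell\tau$. Equation \eqref{err} and Lemma \ref{lem:P} give
\begin{align}
z'(s)&=-z(s)+v(s-h)-\mu+\Delta,\label{z}\\
|\Delta|&\le\frac C{\norm x}\Big(\norm e+\norm r_\infty+\norm d_\infty+\norm{x(t)-x(t-\tau)}+\frac{|z|\norm{\dot x}}\ell\Big).\label{Delta}
\end{align}
On an interval where $z\ne0$, let $q=1+v\sgn z\in[0,2]$. Apply Lemma \ref{lem:proj}(ii) with $y=-xe^TPb$. Then $\eta=-(\sgn z)x/\norm x$, $q=1-\eta^T\theta/K$ and $\norm{\dot\eta}\le\norm{\dot x}/\norm x$, so that
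\begin{equation}\label{q}
q'\le-\Omega|z|q+\frac{\norm{\dot x}}{\ell\norm x},\qquad
\Omega=\frac{\gamma\,b^TPb\,\norm x^2}{2\ell^2}\ge\frac{c\rho\norm x^2}{\ell^2}.
\end{equation}
When $\Omega$ is large, $v$ is therefore driven to $-\sgn z$.

\subsection{Modes of the Delayed Relay}
Fix $h>0$ and a constant $\mu\in(-1,1)$.

\begin{defn}
$\mathcal S(h,\mu)$ is the set of bounded Lipschitz functions $z:\R\to\R$ for which there is a measurable $v$ such that, almost everywhere,
\begin{equation}\label{relay}
z'(s)=-z(s)+v(s-h)-\mu,\qquad|v|\le1,\qquad v=-\sgn z\ \text{ where }z\ne0 .
\end{equation}
\end{defn}
Its elements satisfy $|z|\le2$ and $|z'|\le4$. By the Arzel\`a--Ascoli theorem and weak$^*$ compactness of the inputs $v$, the set $\mathcal S$ is compact under locally uniform convergence. It is also invariant under time shifts.

We say that $z$ {\em rises} on an interval if $z'=-z+1-\mu$ there, and {\em falls} if $z'=-z-1-\mu$. For $p>0$ put
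\[
M_\pm(p)=(1\mp\mu)(1-e^{-p}),\qquad D_\pm(p)=\log\Big(1+\frac{M_\pm(p)}{1\pm\mu}\Big)=T_\pm-p .
\]
These functions increase strictly with $p$. The {\em wave of size $p$} is the following periodic function. It rises from $0$ to $M_+$ in time $p$, falls to $0$ in time $D_+$, falls on to $-M_-$ in time $p$, and rises to $0$ in time $D_-$. In each period it rises for a time $T_-$ and falls for a time $T_+$. Its mean value is therefore $\mu\kappa(p,\mu)-\mu$.

For real $k\ge0$, let $p_k=p_k(h,\mu)$ be the root of
\[
p+k\big(T_+(p,\mu)+T_-(p,\mu)\big)=h,
\]
and let $B_k$ be the open interval $(-M_-(p_k),M_+(p_k))$. Then $p_0=h$, $p_k$ decreases strictly with $k$, and $p_k\le h/(1+2k)$. We set $p_\infty=0$. The {\em modes} are the waves $Z_k$ of size $p_k$ for $k=0,1,2,\dots$, and $Z_\infty=0$. They belong to $\mathcal S$; compare \cite{ffs}.

\begin{lem}\label{lem:rigid}
Every shift--invariant Borel probability measure on $\mathcal S(h,\mu)$ is carried by the time shifts of the modes.
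\end{lem}
\begin{proof}See Appendix \ref{app:rigid}.\end{proof}

\begin{lem}\label{lem:persist}
Let $z\in\mathcal S(h,\mu)$ and let $k>0$ be real. If $z(s_0)\notin B_k$, then the set $\{s\ge s_0:z(s)\notin B_k\}$ is unbounded and has bounded gaps.
\end{lem}
\begin{proof}
Write $p=p_k<h$. By symmetry assume $z(s_0)\ge M_+(p)$. Since $-z-1-\mu\le z'\le-z+1-\mu$, we have $z>0$ on $(s_0-p,s_0+D_+)$. Thus $z$ falls on $(s_0+h-p,s_0+h+D_+)$. The length of this interval is the time needed to fall from $M_+$ to $-M_-$. Hence $z(s_0+h-p)\ge M_+$ or $z(s_0+h+D_+)\le-M_-$. Repeat the argument from the new point.
\end{proof}

\subsection{Averaged Dynamics}
\begin{prop}\label{prop:avg}
Consider a sequence of solutions of \eqref{plant}--\eqref{lyap}, with the plant, $A_m$, $\vartheta$ and $K$ fixed, whose time origins are shifted so that they are defined on $[-1,T+1]$. Suppose that
\[
\ell_j\to\infty,\qquad\ell_j\tau_j\to h\in(0,\infty),\qquad\rho_j/\ell_j^2\to\infty,\qquad\norm{r_j}_\infty+\norm{d_j}_\infty\to0 .
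\]
Suppose also that, on this interval, $\ell_je_j$ is uniformly bounded and $x_j$ converges uniformly to a nowhere vanishing function $x$. Then there is a nonincreasing $k:[0,T]\to\{0,1,\dots,\infty\}$ such that, almost everywhere on $[0,T]$,
\begin{equation}\label{avg}
\dot x=A\Big(\kappa\big(p_{k(t)}(h,\mu),\mu\big)\Big)x,\qquad\mu=\mu(x).
\end{equation}
\end{prop}
\begin{proof}See Appendix \ref{app:avg}.\end{proof}

For large signals, then, the delay acts as a {\em loss of gain}. The loss is greatest in mode $0$, where the gain is $\kappa(h,\mu)$. The next result gives a divergence criterion in terms of this mode, which the system enters when started with $e(0)=0$.

\begin{prop}\label{prop:div}
Fix $h_0,\alpha_0,\epsilon>0$, a symmetric matrix $Q$, and a unit vector $\xi$ with $\xi^TQ\xi>0$ and $\theta^{*T}\xi\ne0$. There are $\tau_0,R,c>0$ with the following property. Suppose that $\tau\le\tau_0$, $h=\ell\tau\ge h_0$, and
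\begin{equation}\label{chet}
y^TQ\big[A\big(\kappa(h,\mu(y))\big)-\alpha_0I_n\big]y\ge\epsilon\norm y^2\qquad\text{for all }y\neq0 .
\end{equation}
Then every solution with $r=0$, $d=0$, $x(0)=x_m(0)=x_0=\norm{x_0}\xi$ and $\rho\norm{x_0}^2\ge R\ell^2$ satisfies $\norm{x(t)}\ge ce^{\alpha_0t}\norm{x_0}$ for all $t\ge0$.
\end{prop}
\begin{proof}See Appendix \ref{app:div}.\end{proof}

\section{The Clipped CRM}

\subsection{Stability and Robustness}
In nominal operation $e$ stays in a ball whose radius does not depend on the command \cite{gal}. The full feedback gain is needed only inside that ball. Fix $\ell_1\ge0$ with $\ell_1>\nu$. For $\ell\ge\ell_1$, replace \eqref{crm} by
\begin{equation}\label{clip}
\dot x_m=A_mx_m+br+\ell_1e+(\ell-\ell_1)\sat_E(e),
\end{equation}
where
\[
\sat_E(e)=\frac{e}{\max\{1,\norm e/E\}},\qquad E=\frac{2K}{\sqrt{\gamma\lambda_{\min}(P)}}.
\]
The control law, the adaptive law and $P$ remain as in \eqref{law}--\eqref{lyap}. All quantities in \eqref{clip} are known to the designer.

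\begin{thm}\label{thm:clip}
The controller \eqref{law}, \eqref{lyap}, \eqref{clip} has the following properties for all $\gamma>0$ and $\ell\ge\ell_1$.
\begin{enumerate}[(i)]
\item In the nominal case, $e$ and $e^o$ tend to zero from every initial condition. If also $e(0)=0$, then for every $x(0)$, $\theta(0)$ and $r$ the trajectory is identical to that obtained with the CRM \eqref{crm}.
\item There are $c,C,\beta>0$, depending only on $A_m$, $b$, $K$ and $\ell_1$, such that for every actuator with $\hat\tau\le c$,
\[
\norm{e^o(t)}\le C\Big[e^{-\beta t}\big(\norm{e(0)}+\sqrt{\hat\tau}\norm{x_m(0)}\big)+\frac{\sigma+\ell}{\sqrt\rho}+\sqrt{\hat\tau}\norm r_\infty+\norm d_\infty\Big].
\]
In particular, the global delay margin is bounded below by a positive constant independent of $\gamma$ and $\ell$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:low}.\end{proof}

\begin{rem}
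By (i), all nominal bounds on $e$, $\dot\theta$ and $\dot u$ for the CRM with $e(0)=0$ carry over unchanged. Now take the gains and initial condition of Theorem \ref{thm:div}, with $\tau_0$ small. Without the delay, the two controllers produce the same trajectory. With it, the CRM diverges exponentially, while the clipped CRM keeps $\norm{e^o(t)}\le C(R^{-1/2}+\sqrt\tau)\norm{x_0}$.
\end{rem}

\begin{rem}
The margin in (ii) is uniform over all gains. The error bound is uniform when $\rho$ is at least of order $(\sigma+\ell)^2$. No smoothness of $u$ in the presence of the delay is claimed.
\end{rem}

\subsection{Comparison of the ORM, the CRM and the Clipped CRM}
For scalar plants, clipping recovers the whole margin of the ORM. The role played below by the linear loop frozen at the projection boundary is due to \cite{mat,hus13}.

\begin{prop}\label{prop:scalar}
Let $n=1$, $b=1$, $A_p>0$ and $\ell_1=0$. For all $\gamma>0$ and $\ell\ge0$, the global delay margin of the clipped CRM is
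\[
\tau_K=\frac{\arccos(A_p/K)}{\sqrt{K^2-A_p^2}} .
\]
The case $\ell=0$ shows that this is also the margin of the ORM.
\end{prop}
\begin{proof}See Appendix \ref{app:scalar}.\end{proof}

As an example, take the plant $A_p=b=1$ and the model $A_m=-1$ used in \cite{gal}, with $\vartheta=3$ and $K=4$. Then $\theta^*=-2$ and $g_*=1/2$. The equation in Theorem \ref{thm:sharp}(i) becomes $3T_-(h,\frac12)=5T_+(h,\frac12)$, with root $h\approx1.16$. Table \ref{tab} lists the resulting margins.

\begin{table}[h]
\caption{Global delay margins for the scalar example}\label{tab}
\centering
\begin{tabular}{lll}
Reference model & Margin & Range\\\hline
ORM & $\approx0.340$ & all $\gamma$\\
CRM & $\approx1.16/\ell$ & all $\gamma$, as $\ell\to\infty$\\
Clipped CRM & $\approx0.340$ & all $\gamma$ and $\ell$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
In projection--based adaptive state feedback with a CRM of large gain $\ell$, an input delay of order $1/\ell$ acts on large signals as a reduction of the loop gain. For exponentially unstable plants the global delay margin is consequently of order $1/\ell$. In the cases covered by Theorem \ref{thm:sharp}, its constant is set by the gain--reduction margin of the ideal design. Clipping the feedback restores a margin independent of the gains and preserves the nominal transients from zero initial error.

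We have not determined the sharp constant for $n>1$ at a finite projection radius. The instability results are proved for a pure delay, and output feedback is not treated.

\appendices

\section{Proof of Theorems \ref{thm:low} and \ref{thm:clip}}\label{app:low}

Both theorems follow from one estimate. It combines a change of variable similar to that of \cite{art} with the exponentially weighted norms of \cite{ioa}.

\begin{lem}\label{lem:energy}
Consider \eqref{law}--\eqref{lyap} with the reference model $\dot x_m=A_mx_m+br+\ell_0e+\zeta$, where $\ell_0\ge0$ and $\zeta$ is a bounded signal. Put $\lambda=\sigma+\ell_0$ and $d_0=\norm d_\infty+\norm\zeta_\infty$. Suppose that for some $c_0>0$,
\begin{equation}\label{diss}
(A_m-\ell_0I_n)^TP+P(A_m-\ell_0I_n)\le-c_0\lambda P .
\end{equation}
There are $c,C,\beta>0$, depending only on $A_m$, $b$, $K$ and $c_0$, such that $\lambda\hat\tau\le c$ implies
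\[
\norm{e^o(t)}\le C\sqrt\lambda\Big[e^{-\beta t}\big(\norm{e(0)}+\sqrt{\hat\tau}\norm{x_m(0)}\big)+\rho^{-1/2}+\sqrt{\hat\tau}\norm r_\infty\Big]+Cd_0 .
\]
\end{lem}
\begin{proof}
Let $\beta=\sigma\min\{1,c_0\}/8$ and $\norm y_t^2=\int_0^te^{-2\beta(t-t')}\norm{y(t')}^2dt'$. Define $w(t)=\int_0^t(u_a-u)\,dt'$, so that $w=-m*u$. Let $X=\norm x_t+\norm r_\infty$, and note that $\norm u_t\le CX$. The Young and Cauchy--Schwarz inequalities give
\begin{equation}\label{w}
\norm w_t\le C\hat\tau X,\qquad w(t)^2\le C\hat\tau X^2 .
\end{equation}
The variable $\bar e=e-bw$ satisfies
\[
\dot{\bar e}=(A_m-\ell_0I_n)(\bar e+bw)+b\tilde\theta^Tx+d-\zeta .
\]
Put $\hat P=(\sigma+\ell)P$ and $V=\bar e^T\hat P\bar e+\norm{\tilde\theta}^2/\rho$. By Lemma \ref{lem:proj}(i), the terms of $\dot V$ that contain $\tilde\theta$ sum to at most
\[
2(\bar e-e)^T\hat Pb\,\tilde\theta^Tx=-2w\,b^T\hat Pb\,\tilde\theta^Tx\le C|w|\norm x .
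\]
Using Lemma \ref{lem:P}, \eqref{diss} and $\norm{\tilde\theta}\le2K$, and completing squares, we obtain
\[
\dot V+2\beta V+c\lambda\norm{\bar e}^2\le C\big(\rho^{-1}+\lambda w^2+|w|\norm x+d_0^2/\lambda\big).
\]
Integrate, multiply by $\lambda$, and use \eqref{w} with $\lambda\hat\tau\le1$. This gives
\[
\lambda\norm{\bar e(t)}^2+\lambda^2\norm{\bar e}_t^2\le CY,\qquad
Y=\lambda e^{-2\beta t}\norm{e(0)}^2+\lambda/\rho+d_0^2+\lambda\hat\tau X^2 .
\]
By \eqref{w}, the same bound holds with $e$ in place of $\bar e$. Since
\begin{equation}\label{eo}
e^o(t)=e(t)+\int_0^te^{A_m(t-t')}\big(\ell_0e(t')+\zeta(t')\big)\,dt'
\end{equation}
and $\lambda\ge\sigma$, it follows that $\norm{e^o(t)}^2+\norm{e^o}_t^2\le CY$. Finally, $x=e^o+x_m^o$ gives
\[
X\le\norm{e^o}_t+C\big(e^{-\beta t}\norm{x_m(0)}+\norm r_\infty\big).
\]
When $\lambda\hat\tau$ is small, the term $C\lambda\hat\tau\norm{e^o}_t^2$ in $CY$ is absorbed by the left side, and the claim follows.
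\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Take $\ell_0=\ell$ and $\zeta=0$. By \eqref{lyap} and Lemma \ref{lem:P}, condition \eqref{diss} holds with $c_0$ depending only on $A_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clip}]
For every $\ell'\in[\ell_1,\ell]$, Lemma \ref{lem:P} gives
\begin{equation}\label{sector}
(A_m-\ell'I_n)^TP+P(A_m-\ell'I_n)=-I_n+2(\ell-\ell')P\le-2(\ell_1-\nu)P .
\end{equation}

(i) The feedback in \eqref{clip} has the form $\ell'(t)e$ with $\ell'(t)\in[\ell_1,\ell]$. Thus $V=e^TPe+\norm{\tilde\theta}^2/\gamma$ satisfies $\dot V\le-2(\ell_1-\nu)e^TPe$. It follows that $e$ is bounded and square integrable, and that $x_m$, $x$ and $\dot e$ are bounded. Barbalat's lemma gives $e\to0$, and then \eqref{eo} gives $e^o\to0$. If $e(0)=0$, then $V\le4K^2/\gamma$ and hence $\norm e\le E$ for all time. On that ball \eqref{clip} and \eqref{crm} coincide, so the trajectories agree by uniqueness.

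(ii) Apply Lemma \ref{lem:energy} with $\ell_0=\ell_1$ and $\zeta=(\ell-\ell_1)\sat_E(e)$. Condition \eqref{diss} follows from \eqref{sector}, and $\norm\zeta_\infty\le\ell E\le C\ell/\sqrt\rho$ by Lemma \ref{lem:P}.
\end{proof}

\section{Proof of Proposition \ref{prop:div} and Theorem \ref{thm:div}}\label{app:div}

\begin{proof}[Proof of Proposition \ref{prop:div}]
Constants, including those in $O(\cdot)$, depend only on the plant, $A_m$, $\vartheta$, $K$ and the data fixed in the statement. In particular they are uniform in $h\ge h_0$. We choose a small $\delta\in(0,h_0)$ first, and then $\tau_0\le\delta$ small and $R$ large. Note that $1/\ell\le\tau/h_0$.

{\em Step 1: a priori bounds.} Let $C_0=\norm{A_p}+2K\norm b$ and require $e^{C_0\tau_0}<2$. As long as $\norm{x(t-\tau)}\le2\norm{x(t)}$, we have $\norm{\dot x}\le C_0\norm x$. This in turn gives $x\neq0$ and $\norm{x(t-\tau)}\le e^{C_0\tau}\norm{x(t)}$. By continuity, these bounds hold for all $t\geq 0$. From \eqref{err} and $e(0)=0$,
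\[
\norm{e(t)}\le3K\norm b\int_0^te^{-(\ell-\norm{A_m}-C_0)(t-t')}dt'\,\norm{x(t)}\le\frac C\ell\norm{x(t)} .
\]
Hence $z=O(1)$, and $\Delta=O(\tau)$ by \eqref{Delta}. Over a $t$--interval of length $O(\tau)$, both $\mu$ and $\log\norm x$ change by $O(\tau)$, and the last term of the differential inequality \eqref{q} has integral $O(\tau)$.

{\em Step 2: one half cycle.} We work in the fast time. Suppose that at a time $s_i$,
\begin{equation}\label{ind}
z(s_i)=0,\qquad|v-\bar v_i|\le\delta\ \text{ on }[s_i-h,s_i),
\end{equation}
where $\bar v_0=0$ and $\bar v_i\in\{-1,1\}$ for $i\ge1$. This holds at $s_0=0$. Suppose also that $\norm{x(s_i)}\ge c_1\norm{x_0}$, where $c_1^2=\xi^TQ\xi/(8\norm Q)$; this is verified in Step 3. Put $\mu_i=\mu(x(s_i))$ and $a_i=\bar v_i-\mu_i$. Then
\[
\min\{|\mu(\xi)|,\,1-\vartheta/K\}\le|a_i|\le2 .
\]
We treat $a_i>0$, the other case being symmetric. Let $S=1+\log(1+2/(1-\vartheta/K))$. The interval $[s_i,s_i+h+S]$ has $t$--length $O(\tau)$. On it, therefore, $|\mu-\mu_i|+|\Delta|\le\delta$ and $\Omega\ge cR$. By \eqref{z},
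\[
z(s)=(a_i+O(\delta))\big(1-e^{-(s-s_i)}\big)>0\qquad\text{for }s_i<s\le s_i+h .
\]
Let $s_{i+1}$ be the next zero of $z$, or $\infty$ if there is none. Integrating \eqref{q} gives
\begin{equation}\label{vsat}
0\le1+v\le2e^{-cR\delta^2}+O(\tau)\le\delta\qquad\text{on }[s_i+\delta,\ \min\{s_{i+1},s_i+h+S\}].
\end{equation}
On $[s_i+h,s_i+h+\delta]$, $z$ changes by $O(\delta)$, and it stays positive because $h\ge h_0$. From then until $\min\{s_{i+1},s_i+h+S\}$, \eqref{vsat} gives $z'=-z-1-\mu_i+O(\delta)$. Consequently
\[
s_{i+1}-s_i=h+\log\Big(1+\frac{a_i(1-e^{-h})}{1+\mu_i}\Big)+O(\delta)\ \in\ [h+\delta,\ h+S].
\]
By \eqref{vsat}, condition \eqref{ind} holds at $s_{i+1}$ with $\bar v_{i+1}=-1$. For $i\ge1$ we have $a_i=1-\mu_i$, so the half cycle has length $T_+(h,\mu_i)+O(\delta)$. In the symmetric case, $v$ is close to $1$ and the length is $T_-(h,\mu_i)+O(\delta)$.

{\em Step 3: one full cycle.} Let $W=x^TQx$. By Steps 1 and 2, $W(s_1)\ge W(0)/2$. Suppose that $i$ is odd and $W(s_i)\ge W(0)/2$. Then $\norm{x(s_i)}\ge2c_1\norm{x_0}$, so Step 2 applies at $s_i$ and at $s_{i+1}$. The functions $T_\pm$ are Lipschitz on $|\mu|\le\vartheta/K$, uniformly in $h$. Also, $v$ is within $\delta$ of the same value on $[s_i-h,s_i)$ and on $[s_{i+2}-h,s_{i+2})$. With $T_\pm=T_\pm(h,\mu_i)\ge h$, we obtain
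\[
s_{i+2}-s_i=T_-+T_++O(\delta),\qquad\int_{s_i}^{s_{i+2}}v(s-h)\,ds=T_--T_++O(\delta h).
\]
The mean of the delayed $v$ over the cycle is thus $\mu_i\kappa(h,\mu_i)+O(\delta)$. The cycle has $t$--length $\omega_i\in[2\tau,C\tau]$. Since $u=K\norm xv$ and $K\norm x\mu=\theta^{*T}x$, integration of \eqref{plant} yields
\[
x(s_{i+2})=x(s_i)+\omega_i\Big[A\big(\kappa(h,\mu_i)\big)x(s_i)+O\big(\delta\norm{x(s_i)}\big)\Big].
\]
Now \eqref{chet} gives, for small $\delta$,
\[
W(s_{i+2})\ge(1+2\alpha_0\omega_i)W(s_i)+\omega_i(2\epsilon-C\delta)\norm{x(s_i)}^2\ge e^{2\alpha_0\omega_i}W(s_i).
\]
This closes the induction. The times $s_i$ tend to infinity, $W\le\norm Q\norm x^2$, and $\log\norm x$ changes by $O(\tau)$ within a cycle. The stated lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
Let $\R^n=X_+\oplus X_-$ be the spectral splitting of $A_p$ in which $X_+\neq\{0\}$ corresponds to the eigenvalues with real part $\alpha(A_p)$. The two exceptional subspaces are $X_-$ and $\{y:\theta^{*T}y=0\}$. The latter is proper because $A_p\ne A_m$.

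Increasing $\alpha_0$ if necessary, we may assume that in adapted coordinates $A_p-\alpha_0I_n=\operatorname{diag}(A_+,A_-)$ with $-A_+$ and $A_-$ Hurwitz. Let $Q_\pm>0$ solve $A_\pm^TQ_\pm+Q_\pm A_\pm=\pm I$, and let $Q$ be the quadratic form $\operatorname{diag}(NQ_+,-Q_-)$. For large $N$ we have $\xi^TQ\xi>0$. For some $\epsilon>0$ we also have $y^TQ(A_p-\alpha_0I_n)y\ge2\epsilon\norm y^2$ for all $y$.

By Lemma \ref{lem:kappa}, $\kappa(h,\mu)\to0$ as $h\to\infty$, uniformly on $|\mu|\le\vartheta/K$. Hence there is $H$ such that \eqref{chet} holds for all $h\ge H$. Apply Proposition \ref{prop:div} with $h_0=H$.
\end{proof}

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

\begin{proof}
Every $z\in\mathcal S$ satisfies $z(s)=\int_0^\infty e^{-t}v(s-h-t)\,dt-\mu$. It follows that $-1-\mu<z<1-\mu$, since equality would force $v=\sgn z$ on a half line. In particular, rising and falling are strictly monotone.

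An {\em excursion} is a connected component of $\{z\ne0\}$. If $I$ is a positive excursion, then $z$ falls on $I+h$, and if $I$ is negative, $z$ rises on $I+h$. Hence every excursion has length $|I|\le h+\log(2/(1-|\mu|))$. Below, $T_I$ and $D_I$ mean $T_\pm$ and $D_\pm$ with the sign of $z$ on $I$. The {\em size} $p(I)$ is defined by $T_I(p(I))=|I|$.

For excursions $I$ and $J$, a nonempty set $(I+h)\cap J$ is called a {\em piece}. It is {\em inward} if $I$ and $J$ have the same sign, so that $|z|$ decreases on it, and {\em outward} otherwise. Distinct pieces are disjoint. Write $[a]_+=\max\{a,0\}$, and for $p>0$ define
\[
\mathcal E_p(I)=\big[|I|-T_I(p)\big]_+,\qquad
\mathcal F_p(I,J)=\begin{cases}\big[|(I+h)\cap J|-D_J(p)\big]_+&\text{if the signs agree,}\\[.5ex]
\big[|(I+h)\cap J|-p\big]_+&\text{otherwise.}\end{cases}
\]

{\em Step 1: two inequalities.} We claim that
\begin{equation}\label{two}
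\mathcal E_p(I)\le\sum_J\mathcal F_p(I,J),\qquad\qquad\sum_I\mathcal F_p(I,J)\le\mathcal E_p(J).
\end{equation}
Since $z$ is strictly monotone on $I+h$, this interval consists of an inward piece of length $L_1\geq0$, at most one zero, and an outward piece of length $L_2\ge0$, in that order. The first inequality is then
\begin{equation}\label{split}
[L_1+L_2-D_I(p)-p]_+\le[L_1-D_I(p)]_++[L_2-p]_+ .
\end{equation}

For the second, let $J$ be positive; the negative case is symmetric. We may assume that the sum is nonzero. Then $J$ contains an outward piece longer than $p$ or an inward piece longer than $D_+(p)$. In either case $\max_Jz>M_+(p)$. Let $L_\uparrow$ and $L_\downarrow$ be the measures of the subsets of $J$ on which $z'>0$ and $z'<0$. The function $-\log(1-\mu-z)$ has derivative at most $1$, and $\log(1+\mu+z)$ has derivative at least $-1$. Both derivatives have the sign of $z'$. As $z$ goes from $0$ to $M_+(p)$ and back within $J$, we get $L_\uparrow\ge p$ and $L_\downarrow\ge D_+(p)$.

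The outward pieces in $J$ have total length at most $L_\uparrow$. They therefore contribute at most $L_\uparrow-p$ to the sum, whether or not any of them is longer than $p$. In the same way the inward pieces contribute at most $L_\downarrow-D_+(p)$. Since $L_\uparrow+L_\downarrow\le|J|$, the second inequality follows.

{\em Step 2: invariance forces equality.} We use the mass--transport argument \cite{lp}. Let $\mathbb E$ denote expectation under the invariant measure. For integers $i,j$, let $F_{ij}$ be the sum of $\mathcal F_p(I,J)$ over $I$ starting in $[i,i+1)$ and $J$ starting in $[j,j+1)$. Let $E_0$ be the sum of $\mathcal E_p(I)$ over $I$ starting in $[0,1)$. This is bounded, because excursions are disjoint and of bounded length. Invariance gives $\mathbb EF_{0j}=\mathbb EF_{-j,0}$, so by \eqref{two},
\[
\mathbb EE_0\le\sum_j\mathbb EF_{0j}=\sum_i\mathbb EF_{i0}\le\mathbb EE_0 .
\]
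Hence, for almost every $z$, both relations in \eqref{two} are equalities for all excursions and all rational $p>0$. Fix such a $z$ that is not identically zero.

{\em Step 3: the case of equality.} By continuity, \eqref{split} is an equality for all $p>0$. At $p=p(I)$ its left side vanishes, which forces
\begin{equation}\label{pieces}
L_1=D_I(p(I)),\qquad L_2=p(I).
\end{equation}
Both lengths are positive. Thus every inward piece ends at a zero of $z$ at which an outward piece begins, and conversely. An excursion $J$ therefore contains at most one piece of each kind. Letting $p\to0$ in the second equality of \eqref{two} shows that these pieces fill $J$. Both must be present, since $z$ vanishes at the two ends of $J$. Hence $J$ consists of an outward piece of length $p(J)$ followed by an inward piece of length $D_J(p(J))$.

Apply \eqref{pieces} to the two excursions that generate these pieces, and recall that $D_\pm$ is strictly increasing. It follows that $J$ is adjacent on each side to an excursion of the opposite sign and the same size. So $z$ is a shifted wave of some size $p$.

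If a positive excursion $I$ starts at time $0$, then $I+h$ starts at a maximum of $z$. The maxima are at the times $p+k(T_++T_-)$ with $k$ an integer. Since $h>0$ and $p<T_++T_-$, we have $k\ge0$. Thus $p=p_k$, and $z$ is a shift of $Z_k$.
\end{proof}

\section{Proof of Proposition \ref{prop:avg}}\label{app:avg}

\begin{proof}
Here $z_j$ and $v_j$ are regarded as functions of $t$. At time $t$, the objects $\mathcal S$, $B_k$ and $Z_k$ are formed with $h$ and $\mu(x(t))$.

{\em Step 1: blow--ups.} On $[-1/2,T+1]$ the functions $z_j$ and $\dot x_j$ are uniformly bounded. By \eqref{Delta} and \eqref{q}, $\Delta_j\to0$ and $\Omega_j\to\infty$ uniformly there. Extend $z_j$ by constants outside this interval. If $t_j\to t\in[0,T]$, the functions $s\mapsto z_j(t_j+s/\ell_j)$ are uniformly bounded and uniformly Lipschitz. Call any locally uniform subsequential limit $z$ a {\em blow--up at $t$}.

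Along a further subsequence, the rescaled $v_j$ converge weak$^*$ to some $v$ with $|v|\le1$, and \eqref{z} passes to the limit. On a compact interval where $z\ne0$, \eqref{q} gives $q_j\to0$ at interior points, so $v=-\sgn z$ there. Every blow--up therefore belongs to $\mathcal S$.

{\em Step 2: large amplitudes persist.} Fix an integer $k\ge0$. Call $t\in[0,T+1]$ a {\em $k$--exit} of the $j$th solution if $z_j(t)\notin B_{k+1/2}$. We claim that there is $S$ such that, for all large $j$, every $k$--exit $t\le T$ is followed by another in $[t+1/\ell_j,\,t+S/\ell_j]$.

If not, there is a blow--up $z$ with $z(0)\notin B_{k+1/2}$ that stays in the closure of $B_{k+1/2}$ on $[1,\infty)$. Consider the $\omega$--limit set of $z$ under time shifts. Each of its elements stays in the closure of $B_{k+1/2}$ and, by Lemma \ref{lem:persist}, meets its boundary. This set is nonempty, compact and invariant. By the Krylov--Bogolyubov theorem it carries an invariant probability measure, so by Lemma \ref{lem:rigid} it contains a mode. But $Z_i$ stays inside $B_{k+1/2}$ if $i>k$, and leaves its closure if $i\le k$. This contradiction proves the claim.

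{\em Step 3: the mode index.} Let $t_j^k$ be the first $k$--exit in $[0,T]$, or $T$ if there is none. Passing to a diagonal subsequence, assume that $t_j^k\to t^k$ for every integer $k\geq0$. The intervals $B_{k+1/2}$ are nested, so $t^{k+1}\le t^k$. Define
\[
k(t)=\min\{k:t^k<t\},\qquad\min\emptyset=\infty .
\]
This function is nonincreasing. Fix $t\in(0,T)$ different from all the $t^k$. If $t^k<t$, then by Step 2 every blow--up at $t$ takes a value outside $B_{k+1/2}$. If $t<t^k$, every blow--up at $t$ stays in the closure of $B_{k+1/2}$. Hence, up to shifts, $Z_{k(t)}$ is the only mode that can be a blow--up at $t$.

{\em Step 4: averaging.} For the same $t$, let $U_j$ be uniformly distributed on $[0,\ell_j^{1/2}]$, and consider the law of the random function $s\mapsto z_j(t+(U_j+s)/\ell_j)$. These laws live on a common compact set. Each limit point is shift--invariant, and its support consists of blow--ups at $t$. By Lemma \ref{lem:rigid} and Step 3, it is the unique invariant measure on the periodic orbit of $Z_{k(t)}$. Therefore
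\[
\ell_j^{1/2}\int_t^{t+\ell_j^{-1/2}}z_j(t')\,dt'\ \longrightarrow\ \mu\,\kappa(p_{k(t)},\mu)-\mu .
\]
This holds for almost every $t$. The difference between the bounded function $z_j$ and its moving average tends weakly to zero. By bounded convergence, $z_j$ thus converges weakly in $\mathcal L_2[0,T]$ to the right side. Also, $\dot z_j/\ell_j$ is bounded and tends weakly to zero. By \eqref{z}, $v_j(t-\tau_j)$ converges weakly to $\mu\,\kappa(p_{k(t)},\mu)$. Hence $u_j(t-\tau_j)$ converges weakly to $\kappa(p_{k(t)},\mu)\,\theta^{*T}x$. Passing to the limit in the integral form of \eqref{plant} gives \eqref{avg}.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{lem}\label{lem:crit}
Fix $K$ and $\bar h>0$. Suppose there is $T>0$ such that, for every $h\in(0,\bar h]$ and every nonincreasing $k(\cdot)$, all nowhere vanishing solutions of \eqref{avg} on $[0,T]$ satisfy $\norm{x(T)}<\norm{x(0)}$. Then $\ell\tau^*(\ell)\ge\bar h$ for all large $\ell$.
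\end{lem}
\begin{proof}
Otherwise there are $\ell_j\to\infty$, delays $\tau_j<\bar h/\ell_j$, and solutions with bounded $r_j,d_j$ and unbounded $x_j$. By Theorem \ref{thm:low}, $\ell_j\tau_j$ is bounded away from zero, so we may assume $\ell_j\tau_j\to h\in(0,\bar h]$.

Choose a time $t_j\ge T+2$ at which $\norm{x_j}$ equals its running maximum $N_j$, with $N_j$ so large that
\[
\rho_jN_j^2\ge j\ell_j^2,\qquad\norm{r_j}_\infty+\norm{d_j}_\infty+\ell_j\norm{e_j(0)}\le N_j/j .
\]
Apply \eqref{scale} with $N=N_j$, and shift time so that $t_j$ becomes $T$. Then $\norm{x_j}\le1$ up to time $T$. By Gronwall's inequality, $x_j$ is uniformly bounded up to time $T+1$. By \eqref{plant} and \eqref{err}, so are $\dot x_j$ and $\ell_je_j$.

A subsequence converges uniformly on $[-1,T+1]$ to a function $x$ with $\norm{x(0)}\le1=\norm{x(T)}$. Since $\tau_j\to0$, the limit satisfies $\norm{\dot x}\le(\norm{A_p}+K\norm b)\norm x$, so it never vanishes. By Proposition \ref{prop:avg} it solves \eqref{avg}, contrary to the hypothesis.
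\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Here $|\mu(x)|=\mu_0:=|\theta^*|/K$ for all $x\neq0$, and $A(g)=(A_p+\sigma)(g_*-g)$. If $\kappa(\bar h,\mu_0)>g_*$, then $p_k\le\bar h$ and Lemma \ref{lem:kappa} show that the coefficient in \eqref{avg} is negative. Lemma \ref{lem:crit} gives $\liminf_{\ell\to\infty}\ell\tau^*\ge\bar h$.

If $\kappa(h,\mu_0)<g_*$, then \eqref{chet} holds with $Q=1$ and small $\alpha_0,\epsilon$. Apply Proposition \ref{prop:div} with $h_0=h$, $\tau=h/\ell$ and large $x_0$. It yields an unbounded solution for every large $\ell$, so $\limsup_{\ell\to\infty}\ell\tau^*\le h$. Strict monotonicity of $\kappa$ completes the proof of (i).

{\em Lower bounds in (ii) and (iii).} Take any finite $\bar h>0$ with $\kappa(\bar h,0)>g_*$. Then $A(g)$ is Hurwitz on the compact interval $\mathcal G=[\kappa(\bar h,0),1]$. By compactness, there are $\epsilon>0$ and a finite partition of $\mathcal G$ into intervals such that the matrices $A(g)$, for $g$ within $\epsilon$ of any one interval, have a common strict quadratic Lyapunov function. A monotone function $g(t)$ with values in $\mathcal G$ visits each interval at most once. Hence all the systems
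\[
\dot x=A(\hat g(t))x,\qquad|\hat g(t)-g(t)|\le\epsilon,\qquad g\text{ monotone with values in }\mathcal G,
\]
satisfy $\norm{x(t)}\le Ce^{-ct}\norm{x(0)}$ with common constants.

The map $(k,h,\mu)\mapsto\kappa(p_k(h,\mu),\mu)$ is continuous on the compact set $[0,\infty]\times[0,\bar h]\times[-\frac12,\frac12]$, by Lemma \ref{lem:kappa} and the bound $p_k\le h/(1+2k)$. Also $|\mu|\le\vartheta/K$. For all large $K$, the gain in \eqref{avg} is therefore within $\epsilon$ of
\[
g(t)=\kappa\big(p_{k(t)}(h,0),0\big)\in\mathcal G .
\]
This function is monotone because $k(t)$ is. Lemma \ref{lem:crit} now gives $\liminf_{\ell\to\infty}\ell\tau^*\ge\bar h$ for all large $K$. In (ii), $\bar h$ is any number below $h_*$. In (iii), it is arbitrary.

{\em Upper bound in (ii).} By hypothesis there are $h>h_*$, arbitrarily close to $h_*$, for which $A(\kappa(h,0))$ has positive spectral abscissa. In particular $\theta^*\ne0$. Construct $\alpha_0$, $\xi$, $Q$ and $\epsilon$ as in the proof of Theorem \ref{thm:div}, with this matrix in place of $A_p$. As $K\to\infty$, $\kappa(h,\mu(y))\to\kappa(h,0)$ uniformly in $y$, so \eqref{chet} holds for all large $K$. For each such $K$, Proposition \ref{prop:div} gives $\limsup_{\ell\to\infty}\ell\tau^*\le h$.
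\end{proof}

\section{Proof of Proposition \ref{prop:scalar}}\label{app:scalar}

\begin{proof}
Here $\nu=-\sigma<0$, so $\ell_1=0$ is admissible, and $K>|\theta^*|=A_p+\sigma$. By \cite{hayes}, the equation
\begin{equation}\label{lin}
\dot y(t)=A_py(t)-Ky(t-\tau)
\end{equation}
is exponentially stable for $0\le\tau<\tau_K$ and has an unbounded solution for $\tau>\tau_K$.

Let $\tau<\tau_K$. By \eqref{clip}, $x_m$ is bounded. Suppose that $x$ is not, and choose $t_j\to\infty$ at which $|x|$ equals its running maximum $N_j\to\infty$. A subsequence of $x(t_j+\cdot)/N_j$ converges locally uniformly on $(-\infty,0]$ to a function $y$ with $|y|\le1=|y(0)|$. On each compact interval where $y\ne0$, the product $(xe)(t_j+\cdot)$ tends uniformly to $+\infty$. Lemma \ref{lem:proj}(ii), with $\eta=-1$, then gives $\theta(t_j+\cdot)\to-K$ at interior points. By bounded convergence, $y$ solves \eqref{lin} on $(-\infty,0]$. Exponential stability forces such a bounded solution to vanish, which is a contradiction.

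Let $\tau>\tau_K$, and let $y$ be an unbounded solution of \eqref{lin} on $[-\tau,\infty)$. Then $x=y$, $x_m=0$, $\theta=-K$ solves the adaptive system with
\[
r=-\ell\sat_E(y),\qquad d(t)=\begin{cases}-Ky(t-\tau),&0\le t<\tau,\\-r(t-\tau),&t\ge\tau.\end{cases}
\]
Both inputs are bounded, so the margin equals $\tau_K$.
\end{proof}

\end{document}
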